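# THE DEPTH LIMIT OF SUBSPACE-CODED EXPLORATION THROUGH BATCH STATISTICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Forward-only test-time adaptation can probe many gradient directions in two forward passes by perturbing each sample differently. SCOPE extends this idea to a batch statistic in the loss, but requires the network itself to keep samples separate. We determine how far the idea can go when batch statistics also feed later layers. We study networks of $D$ affine, batch-averaged stages whose per-sample Jacobians fluctuate independently with relative variance at most $\kappa$. Suppose the batch size $B$ satisfies $1\le\kappa(D-1)\le B$. For unrestricted width and large prompt dimension, two forward passes then recover, in the worst case, the gradient energy of at most

$$\frac{B}{\kappa D}\Big(1-\frac1D\Big)^{D-1}\approx\frac{B}{e\kappa D}$$

directions. This holds for every adaptive, nonlinear method based on forward differences, even one that reads and perturbs every stage of every sample. Decoding and re-encoding at each stage attains the bound up to integer rounding. Once $\kappa(D-1)\ge B$, a single shared direction is asymptotically optimal. We also bound the number of adaptation steps. For one step and $B\ge\kappa D$, we determine the limit at every width up to absolute constants.

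## 1 INTRODUCTION

Test-time adaptation (TTA) by zeroth-order optimization needs no backward pass, but a perturbation shared by the batch measures only one directional derivative. SCOPE (Anonymous, 2027) gives each sample a coded combination of $K$ directions and decodes the sample-wise loss differences. For a prompt of dimension $d$, the explored subspace holds a fraction $K/d$ of the gradient energy in expectation. An exact algebraic decomposition extends the method to feature-statistic alignment, where a known function is applied to batch averages.

However, batch averages also occur inside networks. Standard TTA methods recompute normalization statistics on the test batch at every normalization layer (Schneider et al., 2020; Wang et al., 2021). Such a statistic is followed by further layers whose derivatives are unknown. SCOPE's analysis excludes this case, and it is natural to ask whether a better code or decomposition could handle it.

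We show that each internal average has an unavoidable cost. To keep $K$ directions apart, a stage can spend only $B/K$ samples on each. This multiplies the second moment of the propagated signal by $1+\kappa K/B$, so after $D$ stages the directions are worth

$$K\,(1+\kappa K/B)^{-D} \tag{1}$$

noiseless ones. Our main result is that, asymptotically, no method improves on the best choice of $K$ in Eq. 1.

**Contributions.** Our results concern the affine model of Section 3. **1)** We prove a lower bound on the error of all forward-only methods over any number of steps. For unrestricted width and large $d$, a re-encoding scheme matches the one-step bound up to rounding of $K$, including its constant. **2)** We show that SCOPE's exact sample-wise decomposition cannot be extended through even one internal average in general. **3)** For one step and $\kappa D\le B\le d$, we find the effect of width up to absolute constants. Depth costs nothing below width $B/(\kappa D)$, and its full cost is already present at width $B/(1+\kappa)$.

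## 2 Related Work

### 2.1 Test-Time Adaptation and Batch Statistics

TENT (Wang et al., 2021) backpropagates through test-batch normalization. FOA (Niu et al., 2024) and SCOPE adapt prompts with forward passes and use batch statistics in the objective. Ghost batch normalization (Hoffer et al., 2017) computes statistics within subgroups of a batch. Our re-encoding scheme applies SCOPE's least-squares decoder at every stage, and it reduces to ghost batches for one-hot codes.

### 2.2 Zeroth-Order Optimization

Per-sample perturbations reduce variance for sample-separable losses (Wen et al., 2018; Ren et al., 2023). Orthogonal assignments of directions appear in permutation compressors (Szlendak et al., 2022). Guillaume & Chhor (2026) compare shared and per-sample directions and prove a lower bound for constant-step zeroth-order SGD. Minimax bounds for scalar feedback go back to Duchi et al. (2015), with recent nonconvex results by Zhang et al. (2026) and Xia & Yuan (2026). These results concern one average over samples, which is our case $D=1$. They do not give the dependence on depth or on the width of the statistics.

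Nested averages are studied in multi-level stochastic optimization (Yang et al., 2019), where sampled Jacobians are available. The accumulation of noise in Eq. 1 resembles amplify-and-forward relaying (Borade et al., 2007), although here the channel itself must be estimated. We know of no earlier bound showing that this accumulation is unavoidable for forward-only gradient estimation.

## 3 Preliminary

**Batch-Coupled Networks.** A network of depth $D$ maps a prompt $P\in\mathbb R^d$ to a loss through

$$u_0=P,\qquad u_\ell=\frac1B\sum_{i=1}^B\big(J_{\ell,i}u_{\ell-1}+b_{\ell,i}\big)\in\mathbb R^{m_\ell},\qquad \mathcal L=u_D, \tag{2}$$

with $m_0=d$ and $m_D=1$. We call $m_1,\dots,m_{D-1}$ the widths. A skip connection around a mean-centering layer produces such an average. A separable loss corresponds to $D=1$, as does a known function of one average after linearization.

We write $J_{\ell,i}=J_\ell+\Delta_{\ell,i}$. The fluctuations are centered, square integrable, identically distributed within a stage, and independent across samples and stages. The expected batch gradient $g$ therefore satisfies $g^\top=J_D\cdots J_1$. For $S\subseteq\{1,\dots,D\}$, let $g_S^\top$ be this product with $J_\ell$ replaced by $\Delta_{\ell,1}$ for every $\ell\in S$.

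**Assumption 1 (Stage Heterogeneity).** *We have $g\ne0$, and for a given $\kappa>0$,*

$$\mathbb E\|g_S\|^2\le\kappa^{|S|}\|g\|^2\qquad\text{for all }S. \tag{3}$$

For $D=1$, this is the usual bound on relative gradient variance. By induction over stages, Eq. 3 holds whenever

$$\|g\|=1,\qquad J_\ell J_\ell^\top\preceq I,\qquad \mathbb E[\Delta_{\ell,1}\Delta_{\ell,1}^\top]\preceq\kappa I\quad\text{for all }\ell. \tag{4}$$

**Forward-Only Methods.** Each step draws a fresh batch and visits the stages in order. At stage $\ell$, the method chooses $v_{\ell,1},\dots,v_{\ell,B}$ and observes

$$y_{\ell,i}=J_{\ell,i}v_{\ell,i},\qquad i=1,\dots,B. \tag{5}$$

These are the sample-wise differences between the positive and negative forward passes, taken before averaging. The method knows $d,B,D,\kappa$ and the widths, and otherwise accesses the network only through Eq. 5. Its queries and its output $\widehat g$ may depend arbitrarily on a random seed and on all earlier responses.

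**Gradient Coverage.** For $T$ steps, define

$$\mathrm{GC}_m(T)=1-\inf_{\text{methods}}\ \sup_{\text{networks}}\frac{\mathbb E\|\widehat g-g\|^2}{\|g\|^2},\qquad \mathrm{GC}(T)=\inf_m\mathrm{GC}_m(T). \tag{6}$$

The supremum is over networks that satisfy Assumption 1 and have all widths at most $m$. Exact projection onto $K$ random directions has coverage $K/d$, so $d\cdot\mathrm{GC}$ counts effective directions.

## 4 Methodology

We first give a scheme that carries a code through batch averages. We then show that it is optimal and examine the role of width. The proofs are in Appendix A.

### 4.1 Stage-Wise Re-encoding

**Failure of End-to-End Decoding.** Suppose sample $i$ receives prompt $P_i$ and has loss $a^\top P_i+b^\top\bar P$, where $\bar P$ is the batch mean of the prompts. Then $g=a+b$. With basis $Z$ and full-rank sign code $C$, decoding the final loss differences gives

$$Z^\top a+B^{-1}C^\dagger\mathbf 1\mathbf 1^\top CZ^\top b.$$

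The law of $C$ is invariant under sign changes of rows, so $\mathbb E[C^\dagger\mathbf 1\mathbf 1^\top C]=I$. The expected gradient estimate is thus $a+b/B$. For $a=-g$, $b=2g$ and $B\ge3$, it points opposite to $g$.

**Decoding at Every Stage.** Fix an integer $1\le K\le\min\{B,d/T\}$ and unit vectors $c_1,\dots,c_B\in\mathbb R^K$ with $\sum_i c_ic_i^\top=(B/K)I$. Such tight frames exist for all $K\le B$ (Goyal et al., 2001). When $B$ is a power of two, $K$ scaled Hadamard columns give one within SCOPE's code set.

Draw $TK$ uniformly random orthonormal directions and split them into blocks $Z_t\in\mathbb R^{d\times K}$. At step $t$, set $W_0=Z_t$ and run

$$v_{\ell,i}=W_{\ell-1}c_i,\qquad W_\ell=\frac KB\sum_{i=1}^By_{\ell,i}c_i^\top. \tag{7}$$

Let $W_D^{(t)}$ be the final row vector of step $t$. The output is $\widehat g=(1+\kappa K/B)^{-D}\sum_tZ_t(W_D^{(t)})^\top$.

**Proposition 1 (Coverage of Re-encoding).** *For every integer $1\le K\le\min\{B,d/T\}$, this scheme gives*

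$$\mathrm{GC}(T)\ge\frac{TK}{d}\Big(1+\frac{\kappa K}{B}\Big)^{-D}. \tag{8}$$

A stage may also read earlier statistics, as it does when samples keep their own activations. Stacking $(u_0,\dots,u_\ell)$ puts this case in the form of Eq. 2. The copied coordinates decode exactly and each sample keeps its code, so Eq. 7 never changes a statistic that a sample has already used.

### 4.2 The Depth Limit

A general method can allocate samples unevenly, decode nonlinearly, and choose directions from earlier batches. None of these freedoms changes the form of Eq. 8.

**Proposition 2 (Depth Limit).** *For all $d,B,D,T\ge1$, $\kappa>0$ and $\delta\in(0,1)$,*

$$\mathrm{GC}(T)\le\max_{1/T\le K\le\min\{B,\,d/T\}}\frac{TK}{d}\Big(1+\frac{(1-\delta)\kappa K}{B}\Big)^{-D}+17e^{-\delta^2d/8}, \tag{9}$$

*where the maximum is over real $K$.*

The hard networks have wide Gaussian layers with the same relative noise at every stage.

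Let $\Gamma$ be the maximum of Eq. 1 over $K\in[1,B]$, attained at $K_\star$. Differentiation gives

$$(K_\star,\Gamma)=\begin{cases}\big(B,\ B(1+\kappa)^{-D}\big), & \kappa(D-1)\le1,\\[3pt] \Big(\frac{B}{\kappa(D-1)},\ \frac{B}{\kappa D}\big(1-\frac1D\big)^{D-1}\Big), & 1\le\kappa(D-1)\le B,\\[3pt] \big(1,\ (1+\kappa/B)^{-D}\big), & \kappa(D-1)\ge B.\end{cases} \tag{10}$$

**Corollary 1 (Consequences in High Dimension).** *Fix $B,D,\kappa$ and let $d\to\infty$.*

*(a) One step satisfies*

$$\frac{\lfloor K_\star\rfloor}{K_\star}\,\Gamma\le d\cdot\mathrm{GC}(1)\le\Gamma+o(1).$$

*In particular, $d\cdot \mathrm{GC}(1)\to\Gamma$ whenever $K_\star$ is an integer.*

*(b) Let $g_i$ be the gradient of the batch loss with respect to the prompt of sample $i$. If $B,D\ge2$ and $d$ is large, no one-step method returns the code-aligned responses $q_i=v_i^\top g_i$ for all prescribed $v_1,\dots,v_B$ and all networks satisfying Assumption 1.*

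*(c) Let $F(P)=\mathbb E\mathcal L+\frac12\|P\|^2$, fix $\varepsilon\in(0,\frac12]$, and put $K_\varepsilon=\frac B\kappa\big((1-\varepsilon)^{-1/D}-1\big)$. A method that guarantees $\mathbb E\|\nabla F(P_T)\|^2\le\varepsilon\|\nabla F(0)\|^2$ on all these networks needs*

$$T\ge(1-o(1))\frac d{K_\varepsilon}\ge(1-o(1))\frac{\kappa Dd}{2B\varepsilon}$$

*steps. If $K_\varepsilon\le B$ is an integer dividing $d$, then $d/K_\varepsilon$ steps suffice.*

### 4.3 The Role of Width

Proposition 2 lets the width grow without bound. The next result shows that modest widths are already hard, while narrow statistics admit a better scheme.

**Proposition 3 (Coverage at Every Width).** *Let $\kappa D\le B\le d$, and put*

$$n=\frac B{1+\kappa},\qquad r=\frac B{\kappa D},\qquad \Psi_m=\min\Big\{n,\ r\max\Big(1,\frac nm\Big)\Big\}.$$

*There is an absolute constant $C_0$ such that, for every $m\ge1$,*

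$$\frac{\Psi_m}{2e}\le d\cdot\mathrm{GC}_m(1)\le C_0\Psi_m. \tag{11}$$

When $r\le n$, there are three regimes. For $m\le r$, the batch is worth order $n$ directions, as for a separable loss. For $r\le m\le n$, it is worth order $nr/m$. For $m\ge n$, it is worth order $r$.

The scheme for narrow statistics probes $B$ prompt directions and then passes a random sketch of the responses through Eq. 7. The matching hard networks have orthogonal layers.

## 5 Evaluation of the Bounds

Table 1 evaluates the formulas at SCOPE's batch size. Every listed $K_\star$ is an integer, so the bold entries are exact limits. The last row is the guarantee that code-aligned responses would give (Eq. 19).

Table 1: Effective directions per step for $B=64$, $\kappa=1$, unrestricted width and $d\to\infty$.

| Depth $D$ | 1 | 2 | 5 | 17 | 33 | 65 |
|---|---|---|---|---|---|---|
| Optimal subspace dimension $K_\star$ | 64 | 64 | 16 | 4 | 2 | 1 |
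| Shared direction ($K=1$) | 0.98 | 0.97 | 0.93 | 0.77 | 0.60 | 0.37 |
| **Best possible method** | **32** | **16** | **5.24** | **1.43** | **0.72** | **0.37** |
| If code-aligned responses were available | 32 | 31.5 | 30.1 | 25.0 | 19.5 | 11.9 |

At depth 17, the sample gradients agree well enough to support 25 directions. Yet no forward-only method can guarantee twice the value of one shared direction. The loss therefore comes mainly from carrying distinct perturbations through the internal averages.

## 6 Conclusion

In the model studied here, a batch is worth about $B/(e\kappa D)$ gradient directions over a broad range of depths, and stage-wise re-encoding attains this value up to rounding. The impossibility results extend to every network class that contains our examples. The matching guarantees use affine stages with independent fluctuations, and Proposition 3 covers a single step. All bounds are worst-case. They are consistent with SCOPE's experiments, whose backbone has no internal batch statistics.

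# Appendix

## A Theoretical Analysis and Proofs

**Notation.** Singular values $\sigma_k$ are in decreasing order, and $\|\cdot\|$ is the Euclidean or operator norm. We use three standard facts.

*Rescaling.* If $\mathbb EX=\alpha g$ and $\mathbb E\|X\|^2\le\alpha\rho\|g\|^2$, then expanding the square gives

$$\mathbb E\|X/\rho-g\|^2\le(1-\alpha/\rho)\|g\|^2. \tag{12}$$

*Horn's inequality* (Horn & Johnson, 1991, Section 3.3). For conformable matrices and every $q$,

$$\sum_{k\le q}\sigma_k(A_p\cdots A_1)^2\le\sum_{k\le q}\prod_{\ell=1}^p\sigma_k(A_\ell)^2. \tag{13}$$

*Posterior factorization.* In the lower bounds, $J_1,\dots,J_D$ are drawn independently, and queries are unit vectors without loss of generality. Let $\mathcal F$ contain the seed and all responses. Each query is determined by the past, so the likelihood factors over stages. Hence the $J_\ell$ remain independent given $\mathcal F$. We write $M_\ell=\mathbb E[J_\ell\mid\mathcal F]$. Every estimator has average error at least $\mathbb E\|g\|^2-\mathbb E\|\mathbb E[g\mid\mathcal F]\|^2$.

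### A.1 Analysis of Re-encoding

*Proof of Proposition 1.* We track the second moments of the columns of $W_\ell$.

**One Stage.** The frame identity turns Eq. 7 into

$$W_\ell=J_\ell W_{\ell-1}+\frac KB\sum_i\Delta_{\ell,i}W_{\ell-1}c_ic_i^\top.$$

Suppose the columns of $W_{\ell-1}$ satisfy $\mathbb E[w_jw_k^\top]=\mathbf 1_{j=k}\Sigma_{\ell-1}$. Since $\|c_i\|=1$, each $W_{\ell-1}c_i$ has second-moment matrix $\Sigma_{\ell-1}$. The fluctuations are centered and independent of each other and of $W_{\ell-1}$. Also $\sum_ic_{ij}c_{ik}=\mathbf 1_{j=k}B/K$. The columns of $W_\ell$ therefore have the same property, with

$$\Sigma_\ell=J_\ell\Sigma_{\ell-1}J_\ell^\top+\frac KB\,\mathbb E[\Delta_{\ell,1}\Sigma_{\ell-1}\Delta_{\ell,1}^\top]. \tag{14}$$

**All Stages.** Starting from $\Sigma_0=I/d$, we obtain

$$\Sigma_D=\frac1d\sum_S(K/B)^{|S|}\,\mathbb E\|g_S\|^2\le\frac\rho d\|g\|^2,\qquad \rho=(1+\kappa K/B)^D.$$

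Let $X=\sum_tZ_t(W_D^{(t)})^\top$. Since $\mathbb E[W_D^{(t)}\mid Z_t]=g^\top Z_t$, we have $\mathbb EX=(TK/d)g$. Orthonormality gives $\mathbb E\|X\|^2=TK\Sigma_D$. Eq. 12 finishes the proof. □

### A.2 Proof of the Depth Limit

*Proof of Proposition 2.* We bound the posterior energy of a Gaussian network and then check that the network satisfies Assumption 1 with high probability.

Put $\kappa'=(1-\delta)\kappa$, $N=BT$ and $q=\min\{N,d\}$. Let every width equal $m$. Give $J_\ell$ independent $\mathcal N(0,1/m_\ell)$ entries and $\Delta_{\ell,i}$ independent $\mathcal N(0,\kappa'/m_\ell)$ entries. All limits are for $m\to\infty$ with the other parameters fixed, and they are uniform over methods.

For $\ell<D$, write $U_\ell=J_\ell\cdots J_1$, with $U_0=I_d$ and $U=U_{D-1}$. For a fixed unit vector $z$, $\|U_\ell z\|^2$ is a product of independent $\chi_m^2/m$ variables. Consequently $\mathbb E\|g\|^2=\mathbb E\|U\|_F^2=d$, all moments of $\|U_\ell\|_F$ stay bounded, and $U^\top U\to I_d$ in probability.

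**Posterior of One Stage.** Let $\Lambda_\ell=\sum vv^\top$ over the $N$ queries to stage $\ell$. Its eigenvalues $\lambda_{\ell,1}\ge\lambda_{\ell,2}\ge\cdots$ sum to $N$. Put

$$s(\lambda)=\frac\lambda{\lambda+\kappa'},\qquad R_\ell=s(\Lambda_\ell).$$

By Gaussian regression, the rows of $J_\ell$ are independent given $\mathcal F$, with covariance $(I-R_\ell)/m_\ell$.

Process the responses one at a time, and let $M,R$ be the current values. A pair $(v,y)$ adds $\xi a^\top$ to $M$ and $aa^\top$ to $R$, where

$$a=\frac{(I-R)v}{\sqrt{\kappa'+v^\top(I-R)v}},\qquad \xi=\frac{y-Mv}{\sqrt{\kappa'+v^\top(I-R)v}}.$$

Given the past, $\xi\sim\mathcal N(0,I/m_\ell)$. Thus, for $\ell<D$, we have $M_\ell=\Xi_\ell A_\ell^\top$, where $A_\ell A_\ell^\top=R_\ell$ and $\Xi_\ell\in\mathbb R^{m\times N}$ has independent $\mathcal N(0,1/m)$ entries. It follows that

$$\sigma_k(M_\ell)^2\le\|\Xi_\ell\|^2s(\lambda_{\ell,k}),\qquad \|\Xi_\ell\|\to1\ \text{ in }L^p\text{ for all }p<\infty. \tag{15}$$

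**Removal of the Scalar Readout.** Conditioning on $U$ as well can only increase the posterior energy, so $\mathbb E\|\mathbb E[g\mid\mathcal F]\|^2\le\mathbb E\|M_DU\|^2$. Moreover,

$$\mathbb E[\|g\|^2\mid\mathcal F,U]=\|M_DU\|^2+\operatorname{tr}\big(U^\top(I-R_D)U\big).$$

Taking expectations and using $\mathbb E\|g\|^2=\mathbb E\|U\|_F^2$ gives

$$\mathbb E\|\mathbb E[g\mid\mathcal F]\|^2\le\mathbb E\|R_D^{1/2}U\|_F^2. \tag{16}$$

**Replacement by Posterior Means.** Define the $\mathcal F$-measurable matrices $Q_{D-1}=R_D^{1/2}$ and $Q_{\ell-1}=Q_\ell M_\ell$. For $1\le\ell<D$, conditioning on $\mathcal F$ and $U_{\ell-1}$ gives

$$\mathbb E\|Q_\ell U_\ell\|_F^2\le\mathbb E\|Q_{\ell-1}U_{\ell-1}\|_F^2+\frac1m\mathbb E\big[\|Q_\ell\|_F^2\|U_{\ell-1}\|_F^2\big].$$

Since $\|Q_\ell\|_F^2\le N\prod_{\ell<j<D}\|\Xi_j\|^2$, Hölder's inequality makes the last term $O(1/m)$. The right side of Eq. 16 is therefore at most $\mathbb E\|Q_0\|_F^2+o(1)$.

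The matrix $Q_0=R_D^{1/2}M_{D-1}\cdots M_1$ has rank at most $q$. Eqs. 13 and 15 and the AM–GM inequality give

$$\|Q_0\|_F^2\le\Big(\prod_{\ell<D}\|\Xi_\ell\|^2\Big)\frac1D\sum_{\ell=1}^D\sum_{k\le q}s(\lambda_{\ell,k})^D. \tag{17}$$

**Optimal Allocation.** Let $f=s^D$ and $\lambda_\star=\kappa'(D-1)$. Differentiation shows that $f(\lambda)/\lambda$ increases up to $\lambda_\star$ and decreases afterwards, and that $f$ is concave on $[\lambda_\star/2,\infty)$. We claim that nonnegative $\lambda_1,\dots,\lambda_q$ with sum at most $N$ satisfy

$$\sum_{j\le q}f(\lambda_j)\le H:=\max_{k\in[1,q]}k\,f(N/k).$$

If $N\le\lambda_\star$, then $f(\lambda_j)\le\lambda_jf(N)/N$, so the sum is at most $f(N)$. Otherwise, replace $f$ on $[0,\lambda_\star]$ by its chord. The result is an increasing concave majorant $\psi$. By Jensen's inequality, the sum is at most $q\psi(N/q)=kf(N/k)$, where $k=\min\{q,N/\lambda_\star\}\in[1,q]$. For $D=1$, this reads $\psi=f$ and $k=q$.

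The claim and Eqs. 15–17 yield

$$\mathbb E\|\mathbb E[g\mid\mathcal F]\|^2\le H+o(1). \tag{18}$$

Substituting $k=TK$ shows that $H/d$ is the first term of Eq. 9.

**Verification of Assumption 1.** For $S=\{\ell_1<\dots<\ell_p\}$, write

$$g_S^\top=V_p\Delta_{\ell_p,1}V_{p-1}\cdots\Delta_{\ell_1,1}V_0,$$

where the $V_j$ are the intervening, possibly empty, products of mean Jacobians. Averaging over the fluctuations gives

$$\mathbb E_\Delta\|g_S\|^2=(\kappa')^p\,\|V_0\|_F^2\prod_{j=1}^p\frac{\|V_j\|_F^2}{m_{\ell_j}}.$$

Apply the $\chi^2$ representation to the columns of $V_0,\dots,V_{p-1}$ and to the row $V_p$. It shows that this quantity tends to $(\kappa')^pd$ in probability. For $p\ge1$, the limit is at most $\kappa^p(1-\delta)d$.

Given $U$, we have $g\sim\mathcal N(0,U^\top U)$. Hence $\|g\|^2\to\chi_d^2$ in distribution, and $\mathbb E\|g\|^4\le3d^2+o(1)$. Let $\mathcal G$ be the event that Assumption 1 holds and $\|g\|^2\le4d$. The Chernoff bounds for $\chi^2_d$ give

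$$\limsup_m\Pr(\mathcal G^c)\le\Pr(\chi_d^2\le(1-\delta)d)+\Pr(\chi_d^2\ge4d)\le2e^{-\delta^2d/4}.$$

**Passage to the Worst Case.** We may assume $\mathrm{GC}(T)>0$. Take $0\le c<\mathrm{GC}(T)$. For each $m$, choose a method with worst-case relative error at most $1-c$, and project its output onto the ball of radius $2\sqrt d$.

On $\mathcal G$, the projection does not increase the error. On $\mathcal G^c$, the squared error is at most $8d+2\|g\|^2$. By Cauchy–Schwarz, the average error is at most

$$(1-c)d+(8+2\sqrt3)\,d\sqrt{\Pr(\mathcal G^c)}+o(1).$$

By Eq. 18, it is at least $d-H-o(1)$. Letting $m\to\infty$ gives $c\le H/d+17e^{-\delta^2d/8}$. □

### A.3 Proof of the Consequences

*Proof of Corollary 1.* Take $\delta=d^{-1/4}$, so that the last term of Eq. 9 is $o(1/d)$.

**One Step.** Apply Proposition 2 with $T=1$ and Proposition 1 with $K=\lfloor K_\star\rfloor$.

**Code-Aligned Responses.** Let $\bar J_\ell$ be the batch mean of the $J_{\ell,i}$. Then $g_i^\top=\bar J_D\cdots\bar J_2J_{1,i}$ and $\mathbb Eg_i=g$. Independence gives

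$$\mathbb E\|g_i\|^2=\sum_SB^{-|S\setminus\{1\}|}\,\mathbb E\|g_S\|^2\le(1+\kappa)(1+\kappa/B)^{D-1}\|g\|^2.$$

Suppose the $q_i$ were available for uniformly random orthonormal $v_i$. Eq. 12, applied to $X=\sum_iq_iv_i$ with $\alpha=B/d$, would give

$$d\cdot\mathrm{GC}(1)\ge\frac B{1+\kappa}\,(1+\kappa/B)^{-(D-1)}. \tag{19}$$

For $K\in[1,B]$, we have $K/(1+\kappa K/B)\le B/(1+\kappa)$, with equality only at $K=B$. We also have $(1+\kappa K/B)^{-(D-1)}\le(1+\kappa/B)^{-(D-1)}$, with equality only at $K=1$. The right side of Eq. 19 thus strictly exceeds $\Gamma$, which contradicts part (a).

**Number of Steps.** Since $\nabla F(P)=P+g$, the guarantee says that $-P_T$ estimates $g$ with relative error at most $\varepsilon$.

The function $k\mapsto(k/d)(1+\kappa'k/N)^{-D}$ increases up to $k=N/\lambda_\star$ and then decreases. If this point is at most $d$, the maximum is at most $(1-1/D)^D\le1/e$. Otherwise, the maximum on $(0,d]$ is at $k=d$. Therefore

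$$1-\varepsilon\le\max\big\{1/e,\ (1+\kappa'd/(BT))^{-D}\big\}+o(1).$$

Since $1-\varepsilon\ge1/2>1/e$, rearranging gives $T\ge(1-o(1))d/K_\varepsilon$. Bernoulli's inequality gives $(1-\varepsilon)^{-1/D}-1\le2\varepsilon/D$, which yields the second bound. Sufficiency is Proposition 1 with $K=K_\varepsilon$. □

### A.4 Analysis at Finite Width

The Gaussian proof needs very wide layers. For finite width, we use orthogonal layers, whose posterior is the matrix von Mises–Fisher law (Khatri & Mardia, 1977). The next lemma bounds its mean using the standard integration by parts on the orthogonal group.

**Lemma 1 (Posterior Contraction).** *Let $J\in O(m)$ have density proportional to $\exp\operatorname{tr}(\Theta^\top J)$ with respect to Haar measure. For $1\le k<m$,*

$$\sigma_k(\mathbb EJ)^2\le\frac\tau{1+\tau},\qquad \tau=\frac{2\sigma_k(\Theta)}{m-k}.$$

*Proof.* By Haar invariance, assume $\Theta=\operatorname{diag}(\theta_j)$ with $\theta_1\ge\dots\ge\theta_m\ge0$. The law is invariant under conjugation by diagonal sign matrices, so $\mathbb EJ=\operatorname{diag}(\mu_j)$.

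For $j\ne l$, let $O_t=\exp\big(t(e_je_l^\top-e_le_j^\top)\big)$. The Haar integral of $(O_tJ)_{lj}\exp\operatorname{tr}(\Theta O_tJ)$ does not depend on $t$. Differentiating at $t=0$ gives

$$\mu_j=\theta_j\,\mathbb EJ_{lj}^2-\theta_l\,\mathbb E[J_{lj}J_{jl}].$$

Fix $j\ge k$ and sum over the $m-k$ indices $l\ge k$ with $l\ne j$. Row $j$ and column $j$ are unit vectors, so Cauchy–Schwarz gives

$$(m-k)|\mu_j|\le2\theta_k(1-\mathbb EJ_{jj}^2)\le2\theta_k(1-\mu_j^2).$$

Thus $\mu_j^2\le|\mu_j|\le\tau(1-\mu_j^2)$ for all $j\ge k$. At most $k-1$ of the $\mu_j^2$ can therefore exceed $\tau/(1+\tau)$. □

*Proof of Proposition 3.* We give the schemes first and the hard networks second. Note that $r\ge1$.

**Wide Statistics.** Proposition 1 with $K=\min\{B,\lfloor r\rfloor\}$ gives

$$d\cdot\mathrm{GC}_m(1)\ge K/e\ge\min\{n,r\}/(2e).$$

This proves the left side of Eq. 11 when $m\ge n$ or $D=1$.

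**Narrow Statistics.** Let $m<n$, $D\ge2$ and $K=\min\{m,\lfloor r\rfloor\}$. Query stage 1 with the columns of a uniform orthonormal frame $Z\in\mathbb R^{d\times B}$. Collect the responses as the columns of $Y$.

Choose an $m$-dimensional subspace of $\mathbb R^B$ containing the row space of $Y$, and draw a uniform orthonormal frame $\Omega\in\mathbb R^{B\times K}$ in it. Set $W_1=Y\Omega$, run Eq. 7 for $\ell\ge2$, and let $X=Z\Omega W_D^\top$.

Since $\mathbb E[\Omega\Omega^\top\mid Z,Y]\,Y^\top=(K/m)Y^\top$, we have $\mathbb EX=\alpha g$ with $\alpha=KB/(md)$. The columns of $W_1$ satisfy the hypothesis of Eq. 14, with

$$\Sigma_1=\frac{\mathbb E[YY^\top]}m=\frac B{md}\big(J_1J_1^\top+\mathbb E[\Delta_{1,1}\Delta_{1,1}^\top]\big).$$

Expanding as before gives

$$\mathbb E\|X\|^2=K\Sigma_D\le\alpha(1+\kappa)(1+\kappa K/B)^{D-1}\|g\|^2\le\alpha\, e(1+\kappa)\|g\|^2.$$

By Eq. 12, $d\cdot\mathrm{GC}_m(1)\ge nK/(em)\ge\Psi_m/(2e)$.

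**Hard Networks.** The coverage $\mathrm{GC}_m$ is nonincreasing in $m$, and $\Psi_m$ is constant for $m\ge n$. We may therefore assume $m\le\lceil n\rceil\le d$. Draw the following stages independently.

- $J_1$ consists of the first $m$ rows of a Haar matrix in $O(d)$. We set $J_{1,i}=(1+\kappa)\beta_iJ_1$, where $\beta_i\sim\mathrm{Bernoulli}(1/(1+\kappa))$.
- For $1<\ell<D$, $J_\ell$ is Haar in $O(m)$, and $\Delta_{\ell,i}$ has independent $\mathcal N(0,\kappa/m)$ entries.
- $J_D$ is a uniform unit row with no fluctuation.

For $D=1$, take $m=1$ and keep only the first stage. Every such network satisfies Eq. 4.

Reveal the $\beta_i$ after stage 1. For $D\ge2$, also reveal $J_D$ on reaching the last stage. It is isotropic and independent of all earlier responses. In both cases,

$$\mathrm{GC}_m(1)\le\frac1m\mathbb E\|GM_1\|_F^2,\qquad G=M_{D-1}\cdots M_2, \tag{20}$$

where $G=I$ for $D\le2$.

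**The First Stage.** Let $\Pi$ project onto the span of the queries with $\beta_i=1$. It is independent of $J_1$, and its rank $q$ satisfies $\mathbb Eq\le n$. The symmetry $J_1\mapsto J_1(2\Pi-I)$ preserves the prior and the responses, so $M_1=J_1\Pi$.

Thus $\mathbb E\|M_1\|_F^2\le mn/d$. Since $\|G\|\le1$, Eq. 20 gives

$$d\cdot\mathrm{GC}_m(1)\le n. \tag{21}$$

If $D\le2$ or $m=1$, then $n\le2\Psi_m$ and we are done. Assume from now on that $D\ge3$ and $m\ge2$.

Given $q$, $\|M_1\|$ is distributed as the norm of an $m\times q$ corner $A$ of a Haar matrix. For unit $a,w$, the even moments of $a^\top Aw$ are at most those of $\mathcal N(0,1/d)$. Hence $\mathbb E\exp(d(a^\top Aw)^2/4)\le\sqrt2$. Two $1/4$-nets give $\|A\|\le2\max|a^\top Aw|$ over at most $9^{m+q}$ pairs. Jensen's inequality then yields

$$\mathbb E\|M_1\|^2\le\frac{16}d\Big((m+n)\ln9+\frac{\ln2}2\Big)\le\frac{41(m+n)}d. \tag{22}$$

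**The Middle Stages.** Because $\|J_\ell v\|=1$ for unit $v$, the posterior of $J_\ell$ has the form in Lemma 1, with

$$\Theta_\ell=\frac m\kappa\sum_iy_{\ell,i}v_{\ell,i}^\top=\frac m\kappa\Big(J_\ell\sum_iv_{\ell,i}v_{\ell,i}^\top+\sum_i\Delta_{\ell,i}v_{\ell,i}v_{\ell,i}^\top\Big).$$

In particular, $M_\ell$ is determined once stage $\ell$ ends. Write $\mathbb E_{<\ell}$ for expectation given everything revealed before that stage.

The first matrix in parentheses has nuclear norm $B$. The second has conditional mean squared Frobenius norm $\kappa B$. Bounding the sum of the top $k$ singular values therefore gives

$$\mathbb E_{<\ell}\,\sigma_k(\Theta_\ell)\le m(t+\sqrt t),\qquad t=\frac B{\kappa k}.$$

Let $k\le m/2$. Since $2\le m\le\lceil n\rceil$, we have $k\le n\le B/\kappa$, so $t\ge1$. The variable $\tau$ of Lemma 1 then has conditional mean at most $8t$. By concavity of $\tau/(1+\tau)$,

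$$\mathbb E_{<\ell}\,\sigma_k(M_\ell)^2\le\frac{8t}{1+8t}\le1-\frac{\kappa k}{9B}.$$

**Accumulation over Depth.** The products $\prod_\ell\sigma_k(M_\ell)^2$ are nonincreasing in $k$, and $m\le3\lfloor m/2\rfloor$. Eq. 13 and successive conditioning give

$$\mathbb E_{<2}\|G\|_F^2\le3\sum_{k\ge1}\exp\Big(-\frac{(D-2)\kappa k}{9B}\Big)\le\frac{27B}{\kappa(D-2)}\le81r.$$

Finally, $\|GM_1\|_F\le\|G\|_F\|M_1\|$. Eqs. 20 and 22 give

$$d\cdot\mathrm{GC}_m(1)\le3321\,r\,(1+n/m).$$

Together with Eq. 21, this proves the right side of Eq. 11. □
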